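# Tight Query Bounds for Clustering with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a partition of $n$ items into $k$ clusters from same-cluster queries when the learner also sees a noisy similarity for every pair. Let $h$ be the squared Hellinger distance between the similarity distributions within and across clusters. Mazumdar and Saha (2017a) showed that, for large $n$, the number of queries needed lies between $k^2/h$ and $k^2\log(n)/h$. We determine it up to universal constants. For large $n$ and error probability $\delta$ it is $k^2/h+kL/D$, where $L=\log(1/(\delta h))$ and $D$ is the Kullback–Leibler divergence truncated at level $L$. Thus it does not grow with $n$, neither earlier bound is tight in general, and the Hellinger distance alone does not determine it. Our algorithm is deterministic and places each item on arrival. Finally, we extend the algorithm to unknown similarity distributions.

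## 1 Introduction

Interactive clustering models tasks in which an expert can tell whether two items belong together, but each such judgement is costly. The learner chooses pairs adaptively and tries to recover the clusters with few queries. Applications include crowdsourced entity resolution (Wang et al., 2013; Vesdapunt et al., 2014) and semi-supervised clustering (Ashtiani et al., 2016). With no other information, $\Theta(nk)$ queries are required, which is too many for large data sets.

In practice the learner also has automatically computed similarity scores. Mazumdar and Saha (2017a) model them as independent draws from a distribution $f$ for pairs in the same cluster and from a distribution $g$ for all other pairs. They proved that $O(\min\{nk,k^2\log(n)/h\})$ queries suffice and that $\Omega(\min\{nk,k^2/h\})$ are necessary.

These bounds leave open whether the expert's workload must grow with the size of the data set, and whether $h$ is the right measure of the quality of the scores. We answer both questions in the negative. Our contributions are the following.

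- We determine the minimax number of queries up to universal constants, jointly in $n,k,\delta,f$ and $g$ (Section 4). The answer contains a new term, for which we prove a lower bound that applies to every learner.
- We give (Section 5) and analyze (Section 6) an algorithm that attains this bound without knowing $k$. A variant that never errs makes at most $n-k+\binom k2/h$ queries in expectation, which closes the logarithmic gap for zero-error learners as well.
- For unknown $f$ and $g$ on a fixed alphabet, we reduce the upper bound from $O(k^2\log(n)/h)$ to $O(k(k+L)/h)$ (Section 7).

## 2 Related Work

Without similarities, the standard algorithm compares each new item with one representative of every known cluster (Reyzin and Srivastava, 2007). Liu and Mukherjee (2022) proved that it is optimal in the worst case among deterministic algorithms. Their proof counts queries separately for each pair of clusters, and we use the same accounting for an upper bound. Other work limits the number of rounds (Black et al., 2025; Chakrabarty et al., 2026) or makes the answers noisy (Mazumdar and Saha, 2017b; Del Pia et al., 2022; Teo et al., 2026).

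Without queries, our model is a weighted stochastic block model. There, Hellinger-type divergences govern exact recovery of large clusters (Abbe and Sandon, 2015; Jog and Loh, 2015), and Gadde et al. (2016) study how label queries help below the recovery threshold. We make no assumption on cluster sizes.

Ordering the representatives by similarity is a known heuristic (Vesdapunt et al., 2014; Mazumdar and Saha, 2017c). Our starting point is the work of Mazumdar and Saha (2017a), whose algorithm grows each cluster by queries to size of order $\log(n)/h$ and then relies on similarities. For zero-error learners, both of their bounds have an additional term $n$. To our knowledge these are the best previous bounds. The first term of our lower bound is theirs, and we prove it again only to obtain it in our formulation.

We also use known tools from hypothesis testing. Our acceptance rule is a pairwise likelihood-ratio test in the style of Armitage (1950). For unknown distributions we use the robust score of Baraud and Birgé (2018). Pensia et al. (2024) showed that skewed divergences govern binary testing with unequal error probabilities, and the truncated divergence plays a similar role here.

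## 3 Preliminaries

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\asymp$ denotes equality up to universal constant factors. Let $f\ne g$ be probability distributions, identified with their densities with respect to a common measure. Write

$$\rho=\int\sqrt{fg},\qquad h=1-\rho,\qquad \ell=\log(f/g)\in[-\infty,\infty].$$

We call $\rho$ the *affinity*. It is multiplicative over independent coordinates. Throughout, $0<\delta\le 1/25$ and

$$L=\log\frac1{\delta h},\qquad D=\mathbb E_f\min\{L,\ell\},\qquad \tau=\frac LD .$$

Note that $L>3$. Lemma A.1 shows that $2h\le D\le \mathrm{KL}(f\|g)$. Informally, $\tau$ is the number of samples from $f$ needed to reject $g$ at level $\delta h$.

### 3.1 Problem Setting

An unknown partition $\Pi$ divides $V=[n]$ into clusters. The learner observes independent similarities $W_{uv}=W_{vu}$, one for each pair $u\neq v$. The law of $W_{uv}$ is $f$ if $u$ and $v$ share a cluster and $g$ otherwise. The learner then adaptively queries distinct pairs and is told, truthfully, whether they share a cluster. After $N$ queries it outputs a partition. It may use a random seed $R$.

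Consider learners that know $f,g,k$ and err with probability at most $\delta$ on every partition with at most $k$ clusters. We denote by $N^*(n,k,\delta)$ the infimum, over these learners, of the largest value of $\mathbb E[N]$ on such a partition.

**Remark.** Our lower bound holds for learners that know $k$ and inspect all of $W$ before the first query. The matching algorithm does not know $k$, and it places each item using only its similarities to earlier items.

## 4 Query Complexity

Our main result is the following theorem. The upper bound follows from Theorem 6.1, and the lower bound is proved in Appendix D.

**Theorem 4.1.** *For $3\le k\le n/2$, $0<h\le1/2$ and $0<\delta\le1/25$,*

$$N^*(n,k,\delta)\asymp\min\Big\{nk,\frac{k^2}{h}\Big\}+\min\{n,k\tau\}.$$

The first term is the cost of searching for the right cluster while the similarities are ambiguous. The second is the cost of confirming placements that are likely, but not certain enough to go unchecked.

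Since $\tau\le L/(2h)$, the total is $O(k(k+L)/h)$ for every $n$. Even at $\delta=1/n$ it is $O((k^2+k\log n)/h)$. Indeed, $L\le2\log n$ if $h\ge1/n$, and otherwise $nk\le k/h$.

## 5 Likelihood-Ranked Search Algorithm

The algorithm maintains clusters $C_1,\dots,C_r$. The first member of each is its *founder*. An empty set $C_{r+1}$ stands for the possibility that the current item starts a new cluster. Define

$$M(j)=5j^2/h+\min\{n,3j\tau\}.$$

**Algorithm 1: Likelihood-Ranked Search (LRS).** Set $r=0$. For $v=1,\dots,n$:

1. Set $C_{r+1}=\emptyset$. For $b\in[r+1]$ compute, with the convention $0\cdot\infty=0$,
$$\Lambda_b=\prod_{u\in C_b}\frac{f(W_{uv})}{g(W_{uv})},\qquad \theta_b=\frac{6(r+1)^3(|C_b|+1)^2}{\delta}.$$
2. If some $i\in[r]$ satisfies $\Lambda_i>\theta_b\Lambda_b$ for all $b\in[r+1]\setminus\{i\}$, add $v$ to $C_i$ without a query.
3. Otherwise query $v$ against the founders in decreasing order of $\Lambda_b$, and add $v$ to the first cluster that answers yes. If none does, make $v$ the founder of $C_{r+1}$ and increase $r$.
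4. If the total number of queries exceeds $2M(r)+r\log(2r(r+1)/\delta)$, stop and return an arbitrary partition.

After the last item, return $C_1,\dots,C_r$.

For example, let $f$ and $g$ be Bernoulli with means $2/3$ and $1/3$. Suppose the similarities of $v$ to three clusters are $(1,0,0,0)$, $(1,1,1)$ and $(1)$. The scores are $1/4$, $8$ and $2$. None passes the test in step 2, so the founders are queried in the order $C_2,C_3,C_1$.

### 5.1 Placing Items without Queries

A threshold shared by all items would require a union bound over $n$ decisions. In step 2, the threshold for ruling out a cluster depends instead on the size of that cluster. The resulting error probabilities are summable over all items. The thresholds grow only polynomially in $|C_b|$, whereas the evidence against a wrong cluster grows exponentially in $|C_b|$, so they cost few queries. Step 4 serves only to limit the number of queries after an error.

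The *zero-error variant* of LRS omits steps 2 and 4.

## 6 Analysis of LRS for Known Distributions

### 6.1 Expected Number of Queries

The following theorem holds for every $h>0$ and every order of the items. Its proof is in Appendix B.

**Theorem 6.1.** *Let $\Pi$ have $k$ clusters.*

*(a) The zero-error variant always returns $\Pi$, and $\mathbb E[N]\le n-k+\binom k2/h$.*

*(b) LRS returns $\Pi$ with probability at least $1-\delta$, and $\mathbb E[N]\le2M(k)$.*

*Both make at most $nk$ queries.*

The main observation is that two clusters of current sizes $i$ and $j$ are ranked in the wrong order with probability at most $\rho^{i+j}$. Every item of either cluster increases $i+j$. The negative answers between them therefore sum to a geometric series, however unbalanced the two clusters are.

If $f$ is absolutely continuous with respect to $g$, then $\tau\to\infty$ as $\delta\to0$ by dominated convergence. Theorems 4.1 and 6.1(a) then give the following.

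**Corollary 6.2.** *If $3\le k\le n/2$, $h\le1/2$ and $f\ll g$, the minimax expected number of queries of a zero-error learner is $\Theta(n+\min\{nk,k^2/h\})$.*

### 6.2 Diffuse Evidence Regime

When $f/g$ is bounded by a constant, $\mathrm{KL}(f\|g)=O(h)$ and so $\tau\asymp L/h$. For instance, let each similarity be the true answer flipped with probability $1/2-\varepsilon$, where $\varepsilon\le1/4$. For all large $n$,

$$N^*\asymp\frac{k}{\varepsilon^2}\Big(k+\log\frac1{\delta\varepsilon}\Big).$$

This exceeds $k^2/h$ by an unbounded factor as $\varepsilon\to0$, even when $k$ and $\delta$ are fixed.

### 6.3 Conclusive Evidence Regime

Let $f$ be Bernoulli with mean $\varepsilon\le1/2$ and let $g$ be the point mass at $0$. Then $h\asymp\varepsilon$, and Lemma A.1 gives $\tau=O(1/\varepsilon)$. For large $n$ we obtain $N^*\asymp k^2/\varepsilon$, for every $\delta$.

Exchanging $f$ and $g$ leaves $h$ unchanged, but gives $D\asymp\varepsilon$ and $N^*\asymp k(k+L)/\varepsilon$. Hence no symmetric divergence determines the query complexity.

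## 7 Generalization to Unknown Distributions

As in Mazumdar and Saha (2017a), suppose now that the similarities take values in an alphabet of size $q$ and that $f,g,h,k$ are all unknown. Write $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ and $d_0=d(f,g)=\sqrt{2h}$.

**Algorithm 2: Plug-in LRS.** Run Algorithm 1 without step 4 and with the following changes. Suppose $t$ items have been placed in $r$ clusters.

- If $r\le1$ or $t=r$, set all scores to $1$ and skip step 2.
- Otherwise let $\hat f$ and $\hat g$ be the empirical distributions of the similarities within and across the current clusters. With $0/0=0$, use the scores
$$\Lambda_b=\exp\Big(\frac1{16}\sum_{u\in C_b}\psi(W_{uv})\Big),\qquad\psi=\frac{\sqrt{\hat f}-\sqrt{\hat g}}{\sqrt{\hat f}+\sqrt{\hat g}}.$$
Step 2 is *enabled* if $d(\hat f,\hat g)\ge25\varepsilon_t$, where $\varepsilon_t^2=2(q+\log(4t^2/\delta))/(t-r)$, and is skipped otherwise.

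The learner has no samples from $g$ until it meets a second cluster. Appendix C gives a short preliminary phase that makes this happen early, and proves the following theorem.

**Theorem 7.1.** *Let $\Pi$ have $k$ clusters.*

*(a) Without step 2, Algorithm 2 always returns $\Pi$, and $\mathbb E[N]\le n-k+O(k(k+q)/h)$.*

*(b) There is a polynomial-time learner, given only $W$, $q$ and $\delta$, with the following property. If $k\ge2$, then with probability at least $1-\delta$ it returns $\Pi$ after $O(k(k+q+L)/h)$ queries.*

For $q=O(k)$ and large $n$, part (a) matches Corollary 6.2, and part (b) has the order given by Theorem 4.1 in the diffuse evidence regime. The case $k=1$ is excluded from (b) because $W$ then contains no information about $g$.

## 8 Conclusion

We determined the number of same-cluster queries needed to recover a clustering with the help of noisy similarities. It consists of a search cost governed by the Hellinger distance and a confirmation cost governed by a truncated Kullback–Leibler divergence. Both remain bounded as the number of items grows. Sharp constants, the case of $h$ close to $1$, and the optimal dependence on $q$ remain open.

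## A Truncated Divergence

**Lemma A.1.** *We have $2h\le D\le\mathrm{KL}(f\|g)$ and $D\ge(L-1)\,\mathbb P_f(\ell>L)$.*

*Proof.* The upper bound is immediate. Since $\int(g-f)=0$,

$$D=\int_{\ell\le L}(f\ell-f+g)+\int_{\ell>L}\big((L-1)f+g\big).$$

The inequality $\log x\le x-1$ at $x=\sqrt{g/f}$ gives $f\ell\ge2f-2\sqrt{fg}$. As $L\ge2$, both integrands are at least $(\sqrt f-\sqrt g)^2$, whose integral is $2h$. Dropping the first integral proves the last claim. ∎

In the next two lemmas, $X_1,X_2,\dots$ are independent with law $f$ under $\mathbb P$. We write $S_i=\sum_{j\le i}\ell(X_j)$ and $\bar S_i=\sum_{j\le i}\min\{L,\ell(X_j)\}$.

**Lemma A.2.** *For $y\ge0$, $\ \sum_{i\ge1}\mathbb P(S_i\le y)\le(y+L)/D+1/h$.*

*Proof.* Let $T$ be the first $i$ with $\bar S_i>y$. For every $m$ we have $\bar S_{T\wedge m}\le y+L$. Wald's identity and monotone convergence give $\mathbb E[T]\le(y+L)/D$.

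We have $S_T\ge\bar S_T>y$. So for $j\ge1$, the event $S_{T+j}\le y$ requires the $j$ increments after $T$ to have a negative sum. Since $\mathbb E_fe^{-\ell/2}=\rho$, this has probability at most $\rho^j$. Finally, $\sum_{j\ge1}\rho^j\le1/h$. ∎

**Lemma A.3.** *Let $s\le\tau/100$. Obtain $\mathbb P'$ from $\mathbb P$ by changing the laws of $X_1,\dots,X_s$ from $f$ to $g$, all other variables being independent of these and unchanged. Then every event $E$ satisfies*

$$\mathbb P'(E)\ge e^{-L/5-20}\big(\mathbb P(E)-0.1\big).$$

*Proof.* Let $p=\mathbb P_f(\ell>L)$. We have $sD\le L/100$, so Lemma A.1 gives $sp\le1/50$. Also $\mathbb E_fe^{-\min\{L,\ell\}}\le1+p$. Using $\max\{x,0\}\le e^{x-1}$,

$$\mathbb E\max\{-\bar S_s,0\}\le(1+p)^s/e\le1.$$

Hence $\mathbb E\max\{\bar S_s,0\}\le L/100+1$, and Markov's inequality gives $\mathbb P(\bar S_s>L/5+20)\le1/20$. Moreover, $\mathbb P(S_s\ne\bar S_s)\le sp\le1/50$. Outside an event of probability $0.1$, the likelihood ratio $e^{S_s}$ of $\mathbb P$ to $\mathbb P'$ is therefore at most $e^{L/5+20}$. ∎

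## B Upper Bound for Known Distributions

Number the true clusters in order of first appearance. In the *ideal run*, step 4 is omitted and each item $v$ is processed starting from the true clustering of the earlier items. Let $N_v$ be the number of queries made for $v$ in this run, and let $F_v$ be the event that $v$ is misplaced. Both depend only on $(W_{uv})_{u<v}$, so the variables $N_v$ are independent.

If $v$ belongs to cluster $a$, then $a\le r+1$ and the scores of $v$ are independent. Almost surely $\Lambda_a>0$ and $\Lambda_b<\infty$ for $b\ne a$. Moreover, for $b\neq a$,

$$\mathbb E\Lambda_a^{-1}\le1,\qquad\mathbb E\Lambda_b\le1,\qquad\mathbb E\Lambda_a^{-1/2}=\rho^{|C_a|},\qquad\mathbb E\Lambda_b^{1/2}=\rho^{|C_b|}.\tag{1}$$

**Lemma B.1.** *$\sum_v\mathbb P(F_v)\le\delta/2$.*

*Proof.* Only step 2 can misplace $v$, and then $\Lambda_i>\theta_a\Lambda_a$ for some $i\in[r]\setminus\{a\}$. Put $j=|C_a|$. By (1) and Markov's inequality,

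$$\mathbb P(F_v)\le\frac r{\theta_a}\le\frac{\delta}{6a^2(j+1)^2}.$$

Different items have different pairs $(a,j)$. The sum is thus at most $\delta(\pi^2/6)^2/6\le\delta/2$. ∎

**Lemma B.2.** *With or without step 2, the ideal run receives at most $\binom k2/h$ negative answers in expectation.*

*Proof.* Fix two true clusters and count the queries between them. None occurs before the later of their two founders, and that founder makes at most one.

Consider a subsequent item of one of the two clusters, say $a$. It is compared with the founder of the other, $b$, only if $\Lambda_b\ge\Lambda_a$. By (1), this has probability at most

$$\mathbb E\sqrt{\Lambda_b/\Lambda_a}=\rho^{|C_a|+|C_b|}.$$

The exponent is at least $2$ and increases by one with each such item. The expected count is at most $1+\rho^2/h\le1/h$. ∎

**Lemma B.3.** *With step 2, the ideal run receives at most $3k\tau+4k^2/h$ positive answers in expectation.*

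*Proof.* Let $v$ belong to cluster $a$, with $|C_a|=i\ge1$, and let $Y=\max_{b\ne a}\log(\theta_b\Lambda_b)$. The item receives a positive answer only if $\log\Lambda_a\le Y$. Here $\log\Lambda_a$ is independent of $Y$ and is distributed as $S_i$.

For every $j\ge0$ we have $(j+1)\rho^j\le\sum_{l=0}^j\rho^l\le1/h$. Therefore

$$\mathbb Ee^{Y/2}\le\sum_{b\ne a}\sqrt{\theta_b}\,\rho^{|C_b|}\le e^{y_0/2},\qquad y_0=\log\frac{6k^2(k+1)^3}{\delta h^2}.$$

By Markov's inequality, $Y$ is stochastically dominated by $Y^*=y_0+2Z$, where $Z$ is a standard exponential variable. The law of $Y^*$ does not depend on $v$. Take $Y^*$ independent of the walk $(S_i)$. By Lemma A.2, the expected number of positive answers in cluster $a$ is at most

$$\sum_{i\ge1}\mathbb P(S_i\le Y^*)\le\frac{y_0+2+L}{D}+\frac1h.$$

Since $\delta\le1/25$, we have $y_0+2\le2L+5k+1$. Using $D\ge2h$, the last display is at most $3\tau+4k/h$. Summing over the clusters finishes the proof. ∎

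We also need a standard tail bound. Suppose that variables $Z_v\in[0,j]$ have conditional means, given the past, bounded by deterministic numbers with sum at most $\mu$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb E\exp(\sum_vZ_v/j)\le e^{2\mu/j}$. Hence

$$\mathbb P\Big(\sum_vZ_v>2\mu+jx\Big)\le e^{-x}.\tag{2}$$

*Proof of Theorem 6.1.* Even after an error, a cluster is opened only after negative answers from all existing founders. Thus $r\le k$ and $N\le nk$ always hold.

The zero-error variant coincides with its ideal run and receives exactly $n-k$ positive answers. Lemma B.2 proves (a).

For (b), let $Q_j$ be the cost of the ideal run on the longest prefix of items that contains $j$ clusters. Apply Lemmas B.2 and B.3 to this prefix. Since there are at most $n$ positive answers, $\mathbb E[Q_j]\le M(j)$. Each item of the prefix costs at most $j$, so (2) gives

$$\mathbb P\Big(Q_j>2M(j)+j\log\frac{2j(j+1)}\delta\Big)\le\frac{\delta}{2j(j+1)}.$$

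These probabilities sum to at most $\delta/2$. Together with Lemma B.1, this shows that with probability at least $1-\delta$ the real run equals the ideal run and returns $\Pi$.

If no $F_v$ occurs, the real run is an initial segment of the ideal run. In all cases, step 4 limits its cost to $2M(k)+k\log(2k(k+1)/\delta)+k$. Consequently,

$$\mathbb E[N]\le M(k)+\frac\delta2\Big(2M(k)+k\log\frac{2k(k+1)}\delta+k\Big)\le2M(k),$$

where we used $\log(2k(k+1))\le2k$, $\delta\log(1/\delta)\le1/e$ and $M(k)\ge5k^2$. ∎

## C Generalization to Unknown Distributions

Let $\hat p$ be the empirical distribution of $m$ independent samples from a distribution $p$ on $q$ symbols. Agrawal (2020) proves that $\mathbb E\exp(\lambda\,\mathrm{KL}(\hat p\|p))\le(1-\lambda/m)^{-(q-1)}$ for $0\le\lambda<m$. Taking $\lambda=m/2$ and using $d^2\le\mathrm{KL}$ gives

$$\mathbb P\big(d(\hat p,p)^2>2(q+x)/m\big)\le e^{-x}.\tag{3}$$

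Call an iteration *accurate* if $\hat f,\hat g$ are defined and $d(\hat f,f),d(\hat g,g)\le d_0/22$. Put $\gamma=h/200$.

**Lemma C.1.** *In an accurate iteration, $\mathbb E_fe^{-\psi/16}\le e^{-\gamma}$ and $\mathbb E_ge^{\psi/16}\le e^{-\gamma}$.*

*Proof.* By symmetry it suffices to prove the first inequality. Define the vectors $x=\sqrt{\hat f}$, $y=\sqrt{\hat g}$ and $z=\sqrt f-x$, and let $\hat d=\|x-y\|_2$. Then $\hat d\ge10d_0/11$ and $\|z\|_2\le\hat d/20$.

Summing over the alphabet, $\sum\psi(x+y)^2=\sum(x^2-y^2)=0$. Subtracting a quarter of this sum gives

$$\sum\psi x^2=\frac14\sum_{x+y>0}(x-y)^2\,\frac{3x+y}{x+y}\ge\frac{\hat d^2}4.$$

We have $|\psi|\le1$ and $|\psi|x\le|x-y|$. The Cauchy–Schwarz and triangle inequalities yield

$$\mathbb E_f\psi\ge\frac{\hat d^2}4-2\hat d\|z\|_2-\|z\|_2^2\ge0.1475\,\hat d^2,\qquad\mathbb E_f\psi^2\le(\hat d+\|z\|_2)^2\le1.1025\,\hat d^2.$$

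Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb E_fe^{-\psi/16}\le1-\hat d^2/250\le e^{-\gamma}$. ∎

Define the ideal run as before. In it, $\hat f$ and $\hat g$ are computed from fixed sets of at least $t-r$ independent samples each, and they are independent of the similarities of the current item. Conditionally on the past, an accurate iteration with true cluster $a$ therefore satisfies

$$\mathbb E[\Lambda_b/\Lambda_a]\le e^{-\gamma(|C_a|+|C_b|)}\qquad(b\ne a).\tag{4}$$

*Proof of Theorem 7.1(a).* The run is ideal and receives $n-k$ positive answers. Founders receive $\binom k2$ negative answers. Other items receive none while $r=1$. By (4) and the argument of Lemma B.2, they receive at most $\binom k2/\gamma$ in expectation during accurate iterations.

By (3), an iteration with $r\ge2$ and $t>k$ is inaccurate with probability at most $2\exp(q-(t-k)h/484)$. The expected number of inaccurate iterations with $r\ge2$ is thus $O(k+q/h)$. Each costs at most $k$ queries. ∎

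**Lemma C.2.** *Fix an order of the items in which the second cluster first appears at position $t_2$. With probability at least $1-3\delta$, Algorithm 2 returns $\Pi$ after at most $t_2+O(k(k+q+L)/h)$ queries.*

*Proof.* Consider the ideal run. Let $\mathcal G$ be the event that both estimates, whenever defined, are within $\varepsilon_t$ of their targets. By (3), $\mathbb P(\mathcal G^c)\le\sum_t\delta/(2t^2)\le\delta$. Two facts hold on $\mathcal G$.

- An enabled iteration has $d_0\ge25\varepsilon_t-2\varepsilon_t$, so it is accurate.
- Let $t_0=2k+c(q+L)/h$ for a large universal constant $c$. An iteration with $r\ge2$ and $t\ge t_0$ has $\varepsilon_t\le d_0/27$, so it is enabled.

By (4) and the proof of Lemma B.1, the probability that some accurate iteration misplaces its item is at most $\delta/2$.

Iterations with $r\le1$ cost at most $t_2$ in total, and those with $t<t_0$ cost $O(kt_0)$. It remains to count the queries in iterations that are both accurate and enabled. As in part (a), their conditional expected numbers of negative answers have deterministic bounds with sum at most $\binom k2(1+1/\gamma)$.

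For positive answers, use (4) and $(j+1)^2e^{-\gamma j}\le\gamma^{-2}$. An item with $|C_a|=i\geq 1$ receives a positive answer with conditional probability at most

$$\sum_{b\ne a}\theta_be^{-\gamma(i+|C_b|)}\le\kappa e^{-\gamma i},\qquad\kappa=\frac{6k(k+1)^3}{\delta\gamma^2}.$$

For each cluster, $\sum_{i\ge1}\min\{1,\kappa e^{-\gamma i}\}\le(1+\log\kappa)/\gamma=O((L+\log k)/h)$. By (2), the accurate and enabled iterations cost $O(k(k+L)/h)$ with probability at least $1-\delta$. Outside the three failure events, the real run equals the ideal run and has the stated cost. ∎

*Proof of Theorem 7.1(b).* Put

$$\delta'=\frac\delta8,\qquad J=1+\Big\lceil800\log\frac1{\delta'}\Big\rceil,\qquad\eta^2=\frac{4(q+\log(2n/\delta'))}{n-1}.$$

The learner proceeds as follows.

1. Draw a uniformly random order $\sigma=(v_1,\dots,v_n)$. If $n\le J$, go to step 4.
2. Query $v_1$ against $v_2,\dots,v_J$. If some answer is negative, go to step 4.
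3. Let $\hat p_v$ be the empirical distribution of $(W_{uv})_{u\ne v}$. Set $\Delta_v=d(\hat p_v,\hat p_{v_1})$ and $\Delta=\max_v\Delta_v$. If $\Delta\ge24\eta$, move the first item with $\Delta_v>\Delta/2$ to the second position.
4. Run Algorithm 2 with parameter $\delta'$ in the current order.

Let $A$ be the cluster of $v_1$. Obtain $\sigma^*$ from $\sigma$ by moving the first item outside $A$ to the second position. Both orders are independent of $W$, so the conclusion of Lemma C.2 holds for both with probability at least $1-6\delta'$. It suffices to show that, with probability at least $1-2\delta'$, the learner uses one of these two orders and that order has $t_2=O((q+L)/h)$.

If step 3 is not reached, the order is $\sigma$ and $t_2\le J$. The probability of reaching step 3 with $|A|\le(1-1/800)n$ is at most $(1-1/800)^{J-1}\le\delta'$. So assume $|A|>(1-1/800)n$.

Each row of $W$ consists of a sample from $f$ and a sample from $g$. Apply (3) with $x=\log(2n/\delta')$ to these at most $2n$ samples, and use the joint convexity of $d^2$. With probability at least $1-\delta'$, every $\hat p_v$ is within $\eta$ of the corresponding mixture of $f$ and $g$. This mixture has weight at most $1/400$ on $g$ if $v\in A$, and at most $1/400$ on $f$ otherwise. By convexity again, $\hat p_v$ is within $\eta+d_0/20$ of $f$ in the first case and of $g$ in the second.

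It follows that $\Delta\le1.1d_0+2\eta$. Moreover, if $d_0\ge20\eta$, then

$$\Delta_v\le0.2d_0\quad(v\in A),\qquad0.8d_0\le\Delta_v\le1.2d_0\quad(v\notin A).\tag{5}$$

If $\Delta\ge24\eta$, then $d_0\ge20\eta$. Since $A\ne V$, (5) shows that $\Delta_v>\Delta/2$ exactly when $v\notin A$. The learner therefore uses $\sigma^*$, for which $t_2=2$.

If $\Delta<24\eta$, the learner uses $\sigma$, and (5) forces $d_0<30\eta$. This means $(n-1)h<1800(q+\log(2n/\delta'))$, which implies $t_2\le n=O((q+L)/h)$. ∎

## D Universal Lower Bound

Assume the hypotheses of Theorem 4.1. Fix a learner that errs with probability at most $\delta$ and makes at most $\bar N$ queries in expectation on every partition with at most $k$ clusters. An item is *touched* if it occurs in a query. By the Cauchy–Schwarz inequality, for any two laws $\mathbb P,\mathbb P'$ and any event $E$,

$$\int\sqrt{d\mathbb P\,d\mathbb P'}\le\sqrt{\mathbb P(E^c)}+\sqrt{\mathbb P'(E)}.\tag{6}$$

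**Lemma D.1** (cf. Mazumdar and Saha, 2017a). *$\bar N=\Omega(\min\{nk,k^2/h\})$.*

*Proof.* *Case I: $k<102$.* Take a set $U$ of $m=\min\{n,1+\lfloor1/(2h)\rfloor\}\ge2$ items. Let $\Pi$ consist of $U$ and, if it is nonempty, $V\setminus U$. For $v\in U$, obtain $\Pi'$ by making $v$ a singleton. The two laws $\mathbb P,\mathbb P'$ of $(W,R)$ have affinity $\rho^{m-1}\ge1-(m-1)h\ge1/2$.

Let $E$ be the set of values of $(W,R)$ for which the learner, answered according to $\Pi$, leaves $v$ untouched and outputs $\Pi$. On $E$ it behaves identically when answered according to $\Pi'$, so $\mathbb P'(E)\le1/25$. By (6), $\mathbb P(E^c)\ge0.09$. Hence $v$ is touched under $\Pi$ with probability at least $0.05$. A query touches two items, so $\bar N\ge m/40$.

*Case II: $k\ge102$.* Put $K=k-2$ and $m=\min\{n-K,\lfloor K/(5h)\rfloor\}$. Give $K$ anchor items the labels $1,\dots,K$, and give $m$ further items independent uniform labels $c_v\in[K]$. Items with equal labels form a cluster, and any remaining items form one more cluster.

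Fix a randomly labeled item $v$. Let $\mathbb P$ be the law of $(c,W,R)$, and let $\mathbb P'$ be its law when $W$ is drawn as if $v$ were a singleton. The number of other items with label $c_v$ is $1+\mathrm{Bin}(m-1,1/K)$. The affinity of the two laws is therefore $\rho(1-h/K)^{m-1}\ge0.4$.

Let $t=\lfloor K/100\rfloor-1$. Run the learner on $(W,R)$, answering as if $v$ were a singleton. Let $S$ contain the labels of the labeled items compared with $v$ in the first $t$ queries that involve $v$. If the output groups $v$ with exactly one anchor, add that anchor's label to $S$. Then $|S|\le K/100$, and $S$ is independent of $c_v$ under $\mathbb P'$. By (6), $\mathbb P(c_v\notin S)\ge0.09$.

The real run agrees with this run until it compares $v$ with another item of label $c_v$. So if the real run is correct and involves $v$ in at most $t$ queries, then $c_v\in S$. Thus $v$ occurs in at least $\lfloor K/100\rfloor$ queries with probability at least $0.05$. Summing over $v$ gives $\bar N\ge m\lfloor K/100\rfloor/40$. ∎

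The next lemma supplies the new term. It plants a cluster of about $1/h$ items, which is too small to be recognized from its own similarities. Each of its members could be mistaken for a member of a large cluster, so the learner can afford an error probability of only about $\delta h$ for each of them.

**Lemma D.2.** *$\bar N=\Omega(\min\{n,k\tau\})$.*

*Proof.* Put $s=\lfloor\min\{n/k,\tau/100\}\rfloor$ and $b=\lfloor1/(200h)\rfloor$. If $L<33$ or $s<10(b+1)$, then $\min\{n,k\tau\}=O(\min\{n,k/h\})$ and Lemma D.1 applies. Assume that neither holds.

Take disjoint sets $G_1,\dots,G_{k-2}$ of size $s$, with union $U$, and put $m=|U|$. For $B\subseteq U$ with $|B|\le b+1$, let $\Pi_B$ consist of the nonempty sets among

$$B,\quad G_1\setminus B,\ \dots,\ G_{k-2}\setminus B,\quad V\setminus U.$$

This partition has at most $k$ clusters. It determines $B$, because $G_i\setminus B$ is the only cluster that contains more than half of $G_i$. Let $\mathbb P_B$ be the law of $(W,R)$ under $\Pi_B$.

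Suppose that $\bar N\le m/10$. Choose a pair $(B,v)$ uniformly among those with $|B|=b$ and $v\in U\setminus B$. Let $E_{B,v}$ be the set of values of $(W,R)$ for which the learner, answered according to $\Pi_B$, leaves $v$ untouched and outputs $\Pi_B$. At most $m/5$ items are touched in expectation, and $|U\setminus B|\ge0.9m$. Hence

$$\mathbb E_{B,v}\,\mathbb P_B(E_{B,v})\ge1-\delta-\frac29\ge0.7.$$

We pass from $\mathbb P_B$ to $\mathbb P_{B\cup\{v\}}$ in two steps. First, the $b$ similarities between $v$ and $B$ change their law from $g$ to $f$. The total variation distance of this change is at most $\sqrt{1-\rho^{2b}}\le\sqrt{2bh}\le0.1$. Second, the at most $s$ similarities between $v$ and its former cluster change their law from $f$ to $g$, and Lemma A.3 applies. Together,

$$\mathbb E_{B,v}\,\mathbb P_{B\cup\{v\}}(E_{B,v})\ge\tfrac12e^{-L/5-20}.\tag{7}$$

On $E_{B,v}$ no query involves $v$, so the learner also outputs $\Pi_B$ when it is answered according to $\Pi_{B\cup\{v\}}$. Condition on $B'=B\cup\{v\}$. Then $v$ is uniform in $B'$, and the $b+1$ outputs $\Pi_{B'\setminus\{v\}}$ are distinct and all wrong. Their probabilities under $\Pi_{B'}$ sum to at most $\delta$. The left side of (7) is therefore at most

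$$\frac\delta{b+1}\le200\,\delta h=200e^{-L}.$$

This gives $e^{4L/5}\le400e^{20}$, which contradicts $L\ge33$. Hence $\bar N>(k-2)s/10=\Omega(\min\{n,k\tau\})$. ∎

*Proof of Theorem 4.1.* Lemmas D.1 and D.2 give the lower bound. For the upper bound, apply Theorem 6.1, using $N\le nk$ when $nk\le k^2/h$ and $\mathbb E[N]\le2M(k)$ otherwise. ∎
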